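\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Size-independent rates of dual ascent]{Size-independent convergence rates of dual ascent on directed graphs with unreliable communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

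\begin{abstract}
We prove rates for distributed convex optimization on directed graphs with unreliable links in which the size and spectral gap of the graph are replaced by a measure of how quickly the local subgradients average out. The method is Pang's proximal dual ascent, with weights that grow along a common round counter. We assume bounded delays and lower bounds on the masses kept and sent, but neither smoothness nor Lipschitz continuity. If the optimal subgradients are balanced by a flow of energy $\cJ$, the total squared error after $k$ rounds is $O(\cJ/k)$. Without the quadratic regularizer, the Lagrangian gap is $O(1/\sqrt{k})$. In the worst case over balanced directed graphs, no algorithm improves either order, even with reliable links and unlimited messages.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Each node $i$ of a strongly connected directed graph $G=(V,E)$, with $n=|V|\geq2$, holds a closed proper convex function $f_i$ on $\R^m$ and a point $\bar x_i$. The nodes wish to solve
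\begin{equation}\label{eq:pblm}
\min_{x\in\R^m}\sum_{i\in V}g_i(x),\qquad g_i(x):=f_i(x)+\tfrac12\|x-\bar x_i\|^2 .
\end{equation}
Messages travel only in the direction of the edges, and may be delayed or lost without the sender knowing.

A node of a large network takes a long time to hear from all the others. This should matter only if distant parts of the network want different things. When the data are mixed locally, as they are for independent measurements of one quantity, good estimates ought to appear after a number of rounds that does not depend on $n$. This paper determines how fast they can appear.

\subsection{Rates for \eqref{eq:pblm} and the size of the network}

Averaging over unreliable directed links can be done by exchanging running sums \cite{HVD,BCS}. Pang extended this protocol to a dual ascent method for \eqref{eq:pblm}, following his work on undirected graphs \cite{PangDyk}. He proved in \cite{Pang} that it converges linearly for smooth $f_i$, given bounded delays and bounds on the masses. The rate involves a regularity constant of the whole graph.

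Global constants, such as a spectral gap or mixing time, also enter the other analyses of directed or time-varying networks that we know of. Examples are \cite{NO,TSS,NRC,LSY} and the complexity results \cite{LHXY,KBGF}. In \cite{SOP} the leading term is free of the network, but only after a transient that depends on it. Such bounds say little before the network has mixed.

More is known for undirected graphs. Berthier, Bach and Gaillard \cite{BBG} showed that the averaging of independent data is governed by the spectral dimension and not by the gap. Vogels, Hendrikx and Jaggi \cite{VHJ} analyzed decentralized stochastic gradient descent on smooth problems through an effective number of neighbors. Bounds in terms of the norm of a dual solution are standard for dual methods \cite{ULGN}. They rest on the Laplacian being symmetric, which fails for one-way links.

\subsection{Contributions of this paper}

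Fix a point $u$ and subgradients $\xi_i\in\partial g_i(u)$. Let $L$ be the Laplacian of $G$ with directions ignored, each edge being weighted by the mass it is guaranteed to carry (see \eqref{eq:form}). Define
\begin{equation}\label{eq:omega}
\omega(t):=\langle\xi,(I+tL)^{-1}\xi\rangle=\int_0^\infty e^{-v}\|e^{-vtL/2}\xi\|^2\,dv .
\end{equation}
This measures what is left of $\xi$ after reliable, undirected, linear averaging for a time of order $t$.

We modify the algorithm of \cite{Pang} by giving each $g_i$ a weight that grows with the round number, which the nodes must share. We assume bounded delays and lower bounds on the masses (Assumption \ref{assu:main}). The constants in this assumption can be made independent of $n$ on every balanced graph of bounded degree. Our results are as follows.

\begin{enumerate}
\item The iterates satisfy $\sum_i\|x_i^k-u\|^2=O(\omega(k))$, with an explicit constant that depends only on the constants of Assumption \ref{assu:main} (Theorem \ref{thm:main}). The $f_i$ may be nonsmooth and may encode constraints. For independent $\xi_i$ with mean zero and bounded variance, the mean squared error per node is $O(1/n+1/\sqrt k)$ on every balanced graph of bounded degree (Corollary \ref{cor:iid}).
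\item Other weights remove the quadratic regularizer, which \cite{Pang} names as the ideal. If optimal multipliers exist, the averaged iterates converge at the rate $O(1/\sqrt k)$, again without a spectral gap (Theorem \ref{thm:noreg}).
\item The orders in Theorems \ref{thm:main} and \ref{thm:noreg} are optimal among all algorithms, in the worst case over balanced graphs of degree at most four (Theorem \ref{thm:lower}). So the acceleration from $1/k$ to $1/k^2$ available on reliable undirected graphs \cite{ULGN} has no size-independent analogue on directed graphs.
\end{enumerate}

Section \ref{sec:const} adds an upper bound on the masses and returns to the constant weights of \cite{Pang}. These achieve $O(\omega(k))$ if every link has a reverse link, even when the two fail separately, but not on general directed graphs. For quadratic $f_i$ and noise independent of the schedule, they match the trace of the heat kernel of $L$ on any directed graph. Alternating growing and constant weights gives, for smooth $f_i$, both the bound (1) and linear convergence along a geometric sequence of rounds.

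All our bounds concern sums over the nodes. The optimality in (3) is for worst-case data, and we do not claim it for independent data.

\section{Preliminaries: Algorithm description}

Write $\deg(i)$ for the out-degree of $i$, and $j\to i$ when $(j,i)\in E$. The graph is \emph{balanced} if in-degrees equal out-degrees. Vectors $\bx=(x_i)_{i\in V}$ have the Euclidean norm, and $n\times n$ matrices act on them coordinatewise.

The algorithm uses two positive nondecreasing sequences $(B_k)_{k\ge1}$ and $(M_k)_{k\ge1}$, the weights of $f_i$ and of the quadratic term. We put $B_0=M_0=0$, $\beta_k=B_k-B_{k-1}$ and $\mu_k=M_k-M_{k-1}$.

\begin{alg}\label{alg:main}
Node $i$ stores running sums $\sigma_{i,s}\in\R$ and $\sigma_{i,y}\in\R^m$, and copies $\rho_{(j,i),s}$, $\rho_{(j,i),y}$ of those of each $j\to i$. All start at zero. In round $k=1,2,\dots$ it does the following.
\begin{itemize}
\item[$B$.] (Receive) If running sums broadcast by $j$ in an earlier round have arrived and are newer than $\rho_{(j,i)}$, store them in $\rho_{(j,i)}$.
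\item[$C$.] (Minimize) Set
\begin{align*}
s_i^k&=M_k+\textstyle\sum_{j\to i}\rho_{(j,i),s}-\deg(i)\sigma_{i,s},\\
q_i^k&=M_k\bar x_i+\textstyle\sum_{j\to i}\rho_{(j,i),y}-\deg(i)\sigma_{i,y},\\
x_i^k&=\arg\min_x\ B_kf_i(x)+\tfrac12s_i^k\|x\|^2-\langle q_i^k,x\rangle .
\end{align*}
\item[$A$.] (Send) Choose $a_i^k\geq0$ such that the retained mass $r_i^k:=s_i^k-\deg(i)a_i^k$ is positive. Add $a_i^k$ to $\sigma_{i,s}$ and $a_i^kx_i^k$ to $\sigma_{i,y}$, and broadcast both sums.
\end{itemize}
\end{alg}

Since $s_i^1=M_1$ and $s_i^{k+1}\ge r_i^k$, the iterates are well defined. A node may sleep through a round by receiving nothing and taking $a_i^k=0$. Then $x_i^k$ is still defined but need not be computed.

\begin{rem}
(Algorithm \ref{alg:main} and earlier work) With $B_k=M_k=1$ and $a_i^k\in\{0,s_i^k/(\deg(i)+1)\}$, this is the proximal version of the algorithm in \cite{Pang}, with Operation $C$ performed after receptions. Our $q_i$ is the sum of the variables $y_i$ and $[\mathbf z_i]_i$ there. Growing weights are borrowed from dual averaging \cite{Nes,TLR}. When $M_k=B_k$, dividing by $B_k$ shows that they pull the state towards its initial value, as in Halpern's iteration \cite{Hal}.
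\end{rem}

If $a_j^k>0$, we say that $j$ sends along each outgoing edge a \emph{packet} $p$ of mass $a_p=a_j^k$ and position $x_p=x_j^k$. The packet is \emph{received} in the first round in which the head $h(p)$ of the edge stores running sums that include it. Let $\cT^k$ be the set of packets sent before round $k$ and not received by round $k$. Up to a constant, the function minimized in Operation $C$ is
\[
\Phi_i^k(x):=B_kf_i(x)+\tfrac{M_k}{2}\|x-\bar x_i\|^2+\sum_{p\text{ in}}\tfrac{a_p}{2}\|x-x_p\|^2-\sum_{p\text{ out}}\tfrac{a_p}{2}\|x-x_p\|^2 .
\]
The first sum is over packets received by $i$ up to round $k$, and the second is over packets sent by $i$ before round $k$.

The role of the dual objective is played by $\Lambda^k:=\sum_i\Phi_i^k(x_i^k)$, with $\Lambda^0:=0$. For $u$ in the domain of every $f_i$, define
\begin{align*}
D^k(u)&:=\sum_{i}\Big[B_kf_i(u)+\tfrac{M_k}{2}\|u-\bar x_i\|^2\Big]-\Lambda^k,\\
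\Psi_i^k(u)&:=\Phi_i^k(u)-\Phi_i^k(x_i^k).
\end{align*}
Received packets cancel in $\sum_i\Phi_i^k$, and $\Phi_i^k$ is $s_i^k$-strongly convex. Hence
\begin{equation}\label{eq:gap}
D^k(u)=\sum_i\Psi_i^k(u)+\sum_{p\in\cT^k}\tfrac{a_p}{2}\|u-x_p\|^2\ \geq\ \sum_i\tfrac{s_i^k}{2}\|x_i^k-u\|^2 .
\end{equation}
Finally, let $Q^1:=0$ and, for $k\ge2$,
\[
Q^k:=\sum_i\tfrac{r_i^{k-1}}{2}\|x_i^k-x_i^{k-1}\|^2+\sum_{p\text{ received in round }k}\tfrac{a_p}{2}\|x_{h(p)}^k-x_p\|^2 .
\]
For constant weights, the next lemma is a form of the ascent property in \cite{Pang}.

\begin{lem}\label{lem:ascent}
For all $k\ge1$,
\[
\Lambda^k\geq\Lambda^{k-1}+Q^k+\sum_i\Big[\beta_kf_i(x_i^k)+\tfrac{\mu_k}{2}\|x_i^k-\bar x_i\|^2\Big].
\]
\end{lem}

\begin{proof}
For $k=1$ this is an equality. For $k\geq2$ and $x$ in the domain of $f_i$,
\begin{align*}
\Phi_i^k(x)={}&\Phi_i^{k-1}(x)-\tfrac12\deg(i)a_i^{k-1}\|x-x_i^{k-1}\|^2\\
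&+\beta_kf_i(x)+\tfrac{\mu_k}{2}\|x-\bar x_i\|^2+\sum_p\tfrac{a_p}{2}\|x-x_p\|^2,
\end{align*}
where $p$ runs over the packets that $i$ receives in round $k$. By strong convexity, the first line on the right is at least $\Phi_i^{k-1}(x_i^{k-1})+\frac12r_i^{k-1}\|x-x_i^{k-1}\|^2$. Put $x=x_i^k$ and sum over $i$.
\end{proof}

\section{Main result}

The following assumption is in force for all our upper bounds. Subject to it, the amounts sent and the delivery times are arbitrary, and may depend on the data.

\begin{assumption}\label{assu:main}
There are constants $\smin\in(0,1]$, $c_j>0$ for $j\in V$, and an integer $K\geq1$ such that for all $k\geq1$:
\begin{enumerate}
\item $r_i^k\geq\smin M_k$ for all $i\in V$;
\item on each edge $(j,i)$, some packet of mass at least $c_jM_k$ is sent in round $k$ or later and is received by round $k+K$.
\end{enumerate}
\end{assumption}

These conditions correspond to the lower bound on the masses and the bounded communication intervals assumed in \cite{Pang}. Because running sums are cumulative, (2) implies that every packet is received within $K$ rounds.

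Give the edge $(j,i)$ the weight $c_j$, and define the symmetric matrix $L$ by
\begin{equation}\label{eq:form}
\langle\bx,L\bx\rangle=\cE(\bx):=\sum_{(j,i)\in E}c_j\|x_j-x_i\|^2 .
\end{equation}
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $\Delta$ be the largest total weight of the edges entering or leaving a node, let $c_{\min}=\min_jc_j$, and put
\begin{equation}\label{eq:tau}
\tau:=6K\max\{1,K\Delta/\smin\},\qquad\text{so that}\qquad\lambda_n\le2\Delta\le\frac{\tau}{3K^2}.
\end{equation}

\begin{prop}\label{prop:steady}
Let $c_i>0$ satisfy $\sum_{j\to i}c_j=\deg(i)c_i\le1/(2K)$ for all $i$. Suppose that $a_i^k=c_iM_k$ and that every packet is received within $K$ rounds. Then Assumption \ref{assu:main} holds with $\smin=1/2$ and $\tau\le12K$, and $s_i^k\le M_k$.
\end{prop}

\begin{proof}
At the end of each round, $\sum_{j\to i}\sigma_{j,s}=\deg(i)\sigma_{i,s}$. So $s_i^k$ and $r_i^k$ equal $M_k$ minus the mass on its way to $i$, before and after the packets of round $k$ are sent. That mass is at most $K\sum_{j\to i}c_jM_k\le M_k/2$. Also $\Delta\le1/K$.
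\end{proof}

Such $c_i$ exist on every strongly connected graph by the Perron--Frobenius theorem, although some may be very small. On a balanced graph with degrees at most $d$, one can take $c_i=1/(2dK)$ whatever $n$ is. Remark \ref{rem:unknown} treats unknown $d$ and $K$.

\subsection{Outline of proof}

We first show that $Q^k$ controls the symmetric form $\cE$, whatever the directions and delays. Lemma \ref{lem:ascent} then says that each round raises $\Lambda^k$ by the newly added objective, evaluated at the local iterates, plus a penalty for their disagreement. We bound this gain below by its minimum over all possible iterates. When the weights grow polynomially, the penalty parameter is of order $k$ and the minimum is controlled by $\omega(k)$. The argument never estimates how mass spreads through the graph, which is why no mixing time appears.

We record the facts needed about $\omega$. By \eqref{eq:omega}, $\omega(t)$ is nonincreasing, $t\omega(t)$ is nondecreasing, $\|\xi\|^2\le(1+t\lambda_n)\omega(t)$, and
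\begin{equation}\label{eq:var}
\omega(t)=\max_{\be}\big\{-2\langle\xi,\be\rangle-\|\be\|^2-t\cE(\be)\big\}.
\end{equation}
A \emph{flow} $J$ assigns a vector $J_{ji}\in\R^m$, of any sign, to each edge $(j,i)$. Its net outflow at the nodes is $\dv J$, and its \emph{energy} is $\sum\|J_{ji}\|^2/c_j$. Since $\langle\dv J,\be\rangle=\sum\langle J_{ji},e_j-e_i\rangle$, formula \eqref{eq:var} gives
\begin{equation}\label{eq:flow}
\omega(t)\le\|\xi-\dv J\|^2+\frac1t\sum_{(j,i)\in E}\frac{\|J_{ji}\|^2}{c_j}\qquad\text{for every flow }J.
\end{equation}
If $\sum_i\xi_i=0$, let $\cJ(\xi)$ be the least energy of a flow with $\dv J=\xi$. Then
\begin{equation}\label{eq:energy}
\omega(t)\le\cJ(\xi)/t,\qquad\langle\xi,\be\rangle^2\le\cJ(\xi)\cE(\be),\qquad\|\xi\|^2\le\lambda_n\cJ(\xi).
\end{equation}

\subsection{The proof}

\begin{lem}\label{lem:form}
For all $k\geq1$, we have $M_k\cE(\bx^k)\le\frac{\tau}{K}\sum_{l=k+1}^{k+K}Q^l$.
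\end{lem}

\begin{proof}
For an edge $(j,i)$, let $p$ be the packet in Assumption \ref{assu:main}(2), sent in round $k_1$ and received in round $k_2$. Then $k\le k_1<k_2\le k+K$ and $x_p=x_j^{k_1}$. Passing from $x_j^k$ to $x_i^k$ through $x_j^{k_1}$ and $x_i^{k_2}$ gives
\[
\|x_j^k-x_i^k\|^2\le3\|x_p-x_i^{k_2}\|^2+3K\sum_{l=k+1}^{k+K}\big(\|x_j^l-x_j^{l-1}\|^2+\|x_i^l-x_i^{l-1}\|^2\big).
\]
Multiply by $c_jM_k$ and sum over the edges. Since $c_jM_k\le a_p$, the first terms add up to at most $6$ times the packet part of $\sum_lQ^l$. Since $M_k\le r_i^{l-1}/\smin$ for $l>k$, the others add up to at most $6K\Delta/\smin$ times its node part.
\end{proof}

Sum Lemma \ref{lem:ascent} over $k\le N$ and Lemma \ref{lem:form} over $k\le N-K$. Each $Q^l$ is used at most $K$ times in the second sum, so
\begin{equation}\label{eq:master}
\begin{split}
D^N(u)\le{}&\sum_{k=1}^N\sum_i\Big[\beta_k\big(f_i(u)-f_i(x_i^k)\big)+\tfrac{\mu_k}{2}\big(\|u-\bar x_i\|^2-\|x_i^k-\bar x_i\|^2\big)\Big]\\
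&-\frac1\tau\sum_{k=1}^{N-K}M_k\cE(\bx^k).
\end{split}
\end{equation}

\begin{thm}\label{thm:main}
Suppose Assumption \ref{assu:main} holds, $M_k=B_k\ge k^2/4$ and $\beta_k\le4k$. (For example, $B_k=k^2$.) Let $u\in\R^m$ and $\xi_i\in\partial g_i(u)$ for all $i$. Then for all $N\ge1$, we have $D^N(u)\le20N^2\omega(N/\tau)$ and
\[
\sum_{i\in V}\|x_i^N-u\|^2\le\frac{160}{\smin}\,\omega(N/\tau).
\]
If $\sum_i\xi_i=0$, so that $u$ solves \eqref{eq:pblm}, the right side is at most $160\tau\cJ(\xi)/(\smin N)$.
\end{thm}

\begin{proof}
Let $e_i^k=x_i^k-u$. By strong convexity of $g_i$, the double sum in \eqref{eq:master} is at most $\sum_k\beta_k\big(-\langle\xi,\be^k\rangle-\frac12\|\be^k\|^2\big)$. Also $\cE(\bx^k)=\cE(\be^k)$.

Consider a round $k\le N-K$. If $\beta_k=0$, its contribution to \eqref{eq:master} is nonpositive. Otherwise $2B_k/\beta_k\ge k/8$, and by \eqref{eq:var} its contribution is at most
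\[
\frac{\beta_k}{2}\,\omega\Big(\frac{2B_k}{\beta_k\tau}\Big)\le2k\,\omega\Big(\frac{k}{8\tau}\Big)\le16N\omega(N/\tau).
\]
The last step uses that $t\omega(t)$ is nondecreasing.

There are $\min\{K,N\}$ other rounds. By \eqref{eq:tau}, each contributes at most
\[
\tfrac12\beta_k\|\xi\|^2\le2N(1+N/K)\,\omega(N/\tau).
\]
Adding up gives $D^N(u)\le(16+4)N^2\omega(N/\tau)$. We conclude from \eqref{eq:gap}, since $s_i^N\ge\smin N^2/4$, and from \eqref{eq:energy}.
\end{proof}

We next minimize $\sum_if_i$ with no quadratic term. The $\bar x_i$ now serve only as starting points. Given $u$ and $z_i\in\partial f_i(u)$ with $\sum_iz_i=0$, the Lagrangian gap is the nonnegative convex function
\[
\Gap(\bx):=\sum_i\big[f_i(x_i)-f_i(u)-\langle z_i,x_i-u\rangle\big].
\]

\begin{thm}\label{thm:noreg}
Suppose Assumption \ref{assu:main} holds with $B_k=k$ and $M_k=\gamma\sqrt k$, where $\gamma>0$. Let $z_i\in\partial f_i(u)$ with $\sum_iz_i=0$. Put
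\[
R^2=\sum_i\|u-\bar x_i\|^2,\qquad W=\gamma R^2+\frac{\tau\cJ(z)}{\gamma},\qquad\hat\bx=\frac1N\sum_{k=1}^N\bx^k .
\]
Then for $N\ge K$,
\[
\Gap(\hat\bx)\le\frac{2W}{\sqrt N},\qquad\cE(\hat\bx)\le\frac{8\tau W}{\gamma N},\qquad\Big|\sum_i\big[f_i(\hat x_i)-f_i(u)\big]\Big|\le\frac{5W}{\sqrt N}.
\]
\end{thm}

\begin{proof}
Write $\cJ=\cJ(z)$ and $F^k=\sum_i[f_i(x_i^k)-f_i(u)]$. Since $D^{N+K}(u)\ge0$ and $N+K\le2N$, inequality \eqref{eq:master} gives
\[
\sum_{k=1}^{N+K}\Big[F^k+\tfrac{\mu_k}{2}\|\bx^k-\bar\bx\|^2\Big]+\frac1\tau\sum_{k=1}^NM_k\cE(\bx^k)\le\gamma R^2\sqrt{N/2}.
\]
For $k\le N$, \eqref{eq:energy} gives
\[
F^k=\Gap(\bx^k)+\langle z,\bx^k\rangle\ge\Gap(\bx^k)-\frac{M_k}{2\tau}\cE(\bx^k)-\frac{\tau\cJ}{2M_k}.
\]
The terms $\tau\cJ/(2M_k)$ add up to at most $\sqrt N\tau\cJ/\gamma$.

For $N<k\le N+K$, we have $F^k\ge\langle z,\bx^k-\bar\bx\rangle-\|z\|R$, so the bracket is at least $-\|z\|^2/(2\mu_k)-\|z\|R$. Here $\mu_k\ge\gamma/(2\sqrt{2N})$, and $\|z\|^2\le\tau\cJ/(3K^2)$ by \eqref{eq:tau} and \eqref{eq:energy}. These $K$ brackets therefore add up to at least $-\frac12\sqrt N\tau\cJ/\gamma-\frac12W$. Altogether,
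\[
\sum_{k=1}^N\Big[\Gap(\bx^k)+\frac{\gamma\sqrt k}{2\tau}\cE(\bx^k)\Big]\le2W\sqrt N .
\]
Convexity gives the first bound. As $\cE^{1/2}$ is a seminorm,
\[
\cE(\hat\bx)\le\frac1{N^2}\Big(\sum_{k\le N}k^{-1/2}\Big)\Big(\sum_{k\le N}\sqrt k\,\cE(\bx^k)\Big),
\]
which gives the second. The third quantity is at most $\Gap(\hat\bx)+\sqrt{\cJ\cE(\hat\bx)}\le(2+\sqrt8)W/\sqrt N$.
\end{proof}

\subsection{Consequences}

Theorem \ref{thm:main} does not require $u$ to solve \eqref{eq:pblm}. For random data, we may take $u$ to be the minimizer of the expected objective. Say that $L$ has \emph{spectral dimension at least $\delta$}, with constant $A$, if $\#\{j\ge2:\lambda_j\le\lambda\}\le An\lambda^{\delta/2}$ for all $\lambda>0$.

\begin{cor}\label{cor:iid}
In Theorem \ref{thm:main}, let $G$, $u$ and the constants of Assumption \ref{assu:main} be fixed. Let the $\xi_i$ be independent with mean zero and $\mathbb E\|\xi_i\|^2\le\nu^2$. Then, with $t=k/\tau$,
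\[
\frac1n\sum_i\mathbb E\|x_i^k-u\|^2\le\frac{160\nu^2}{\smin}\Big(\frac1n+\frac{2}{\sqrt{c_{\min}t}}\Big).
\]
If $L$ has spectral dimension at least $\delta$ and $t\ge2$, the last term can be replaced by $O(t^{-\delta/2})$, $O(t^{-1}\log t)$ or $O(t^{-1})$ for $\delta<2$, $\delta=2$ or $\delta>2$. The implied constants depend only on $A$ and $\delta$.
\end{cor}

\begin{proof}
We have $\mathbb E\,\omega(t)\le\nu^2\operatorname{tr}(I+tL)^{-1}$. To bound the $i$th diagonal entry, ignore directions and take a subtree containing $i$ with $\ell=\min\{n,\lceil\sqrt{c_{\min}t}\rceil\}$ nodes. Spread a unit from $i$ evenly over this tree. By \eqref{eq:flow}, the entry is at most $1/\ell+(\ell-1)/(c_{\min}t)$, which proves the first claim. The others follow from
\[
\frac1n\sum_{j\ge2}\frac1{1+t\lambda_j}\le\int_0^\infty\min\{1,A\lambda^{\delta/2}\}\frac{t\,d\lambda}{(1+t\lambda)^2}.\qedhere
\]
\end{proof}

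\begin{rem}\label{rem:unknown}
(Unknown delays) Let $G$ be balanced with degrees at most $d$, and let every packet be received within $K$ rounds. In Theorem \ref{thm:main}, not knowing $d$ and $K$ costs only a logarithm in $k$. Put $\alpha_k=1/\log(k+2)$ and $S_k=\sum_{l\le k}\alpha_lM_l$. In round $k$, let node $i$ raise $\sigma_{i,s}$ to
\[
\min\Big\{S_k,\ \frac{M_k/2+\sum_{j\to i}\rho_{(j,i),s}}{\deg(i)}\Big\}.
\]
Then $r_i^k\ge M_k/2$. The shortfall $\epsilon_k=S_k-\min_i\sigma_{i,s}$ after round $k>K$ satisfies
\[
\epsilon_k\le\max\big\{0,\ \epsilon_{k-K}+\big(K\alpha_{k-K}-\tfrac1{2d}\big)M_k\big\}.
\]
So it vanishes from some round $k_0(d,K)$ on, and $a_i^k=\alpha_kM_k$ for $k>k_0$. Run the proof of Theorem \ref{thm:main} with $c_j=\alpha_N$, treating the first $k_0$ rounds like the last $K$. This gives $\sum_i\|x_i^N-u\|^2\le C(d,K)\log(N+2)\,\omega_1(N)$, where $\omega_1$ is defined with unit edge weights.
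\end{rem}

\begin{rem}
(Affine minorants) If the $f_i$ are $L_f$-Lipschitz on $\R^m$, one subgradient per round suffices in Theorem \ref{thm:main}. Replace $B_kf_i$ in Operation $C$ by $\sum_{l\le k}\beta_lf_i^l$, where $f_i^l$ is an affine minorant of $f_i$ that is exact at $x_i^{l-1}$, and $x_i^0=\bar x_i$. The lower bound in \eqref{eq:gap} persists. Lemma \ref{lem:ascent} loses at most $2L_f\beta_k\|x_i^k-x_i^{k-1}\|$ per node. This is at most $8L_f^2$ for $k=1$, and for $k\ge2$ it is at most
\[
\tfrac14r_i^{k-1}\|x_i^k-x_i^{k-1}\|^2+4L_f^2\beta_k^2/r_i^{k-1}.
\]
Half of $Q^k$ absorbs the first term, and the second is $O(L_f^2/\smin)$. So the bound on $\sum_i\|x_i^N-u\|^2$ holds with $2\tau$ in place of $\tau$ and an extra term $O(nL_f^2/(\smin^2N))$.
\end{rem}

\section{Lower bounds}

In this section the links are reliable. An \emph{algorithm} may be randomized, know the whole graph, do any local computation, and send messages of any size. The only restriction is that information crosses one edge per round. Lower bounds based on distances are familiar from \cite{SBBLM}. Here we need a graph in which many nodes are far from the information they lack, although a flow of small energy joins them to it.

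\begin{thm}\label{thm:lower}
For each $k\ge1$ there is a balanced strongly connected graph with degrees at most $4$ on which the following hold, with $m=1$ and $c_j=1/8$, for the output $\bx^k$ of any algorithm after $k$ rounds.
\begin{enumerate}
\item For all $A>0$ and $\alpha\in(0,1]$, some instance of \eqref{eq:pblm} with $f_i=0$ and solution $u$ has $\omega(t)\le At^{-\alpha}$ for all $t>0$, and
\[
\mathbb E\sum_i\|x_i^k-u\|^2\ge Ak^{-\alpha}/4608 .
\]
When $\alpha=1$, the instance has $\cJ(\xi)\le A$.
\item For all $R_0,\cJ_0>0$, some instance of the problem in Theorem \ref{thm:noreg} has $R\le R_0$, $\cJ(z)\le\cJ_0$ and $\mathbb E\Gap(\bx^k)\ge R_0\sqrt{\cJ_0/k}/941$.
\end{enumerate}
\end{thm}

Proposition \ref{prop:steady} applies to this graph with $K=1$. So Theorem \ref{thm:main} matches (1), and Theorem \ref{thm:noreg} with $\gamma=\sqrt{\cJ_0}/R_0$ matches (2), up to absolute constants.

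\begin{proof}
\textbf{The graph.} The nodes are $(\ell,j,\pm)$ with $1\le j\le\ell\le2k$, so $n=2k(2k+1)\le6k^2$. For each $\ell$ there is a directed cycle
\[
(\ell,1,+)\to\dots\to(\ell,\ell,+)\to(\ell,\ell,-)\to\dots\to(\ell,1,-)\to(\ell,1,+).
\]
For each $j$ and each sign, the $n_j=2k-j+1$ nodes $(\ell,j,\pm)$ form a \emph{layer}. Join them by a binary tree of depth $\lfloor\log_2n_j\rfloor$ rooted at $(j,j,\pm)$, with edges in both directions. The graph is balanced and strongly connected, with degrees at most $4$.

A directed path from a negative node enters the positive nodes at layer $1$, and advances at most one layer per step. So the outputs of the positive nodes in layers $j>k$ do not depend on the data at negative nodes. There are at least $k^2/2$ of these \emph{blind} nodes.

\textbf{The flow.} Let $v_i=\pm1$ be the sign of node $i$. In the $j$th positive layer, route a unit from every node to the root. Send the total across $(j,j,+)\to(j,j,-)$, and distribute it over the negative layer. A tree has at most $2^h$ edges at depth $h\ge1$, each carrying at most $2n_j2^{-h}$. The squares of these amounts sum to at most $4n_j^2$. Hence
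\[
\cJ(v)\le8\sum_j(4+1+4)n_j^2\le576k^3 .
\]

\textbf{Proof of (1).} Compare the instances $\bar x_i=v_i$ and $\bar x_i=1$. Their solutions are $0$ and $1$, with $\xi=-v$ and $\xi=0$. In both,
\[
\omega(t)\le\min\{6k^2,576k^3/t\}\le576k^{2+\alpha}t^{-\alpha}.
\]
The output $y$ of a blind node has the same law in both instances, and $y^2+(y-1)^2\ge1/2$. So one of them has expected total squared error at least $k^2/8$. Scaling the data gives (1).

\textbf{Proof of (2).} Take $\bar x_i=0$, and compare $f_i(x)=\frac\eta2(x-\theta v_i)^2$ with $f_i(x)=\frac\eta2(x-\theta)^2$. In both instances $R^2\le6k^2\theta^2$, $\cJ(z)\le576k^3\eta^2\theta^2$ and $\Gap(\bx)=\frac\eta2\sum_i(x_i-u)^2$. As before, one of them has $\mathbb E\Gap(\bx^k)\ge\eta\theta^2k^2/16$. Choose $\theta=R_0/(\sqrt6k)$ and $\eta\theta=\sqrt{\cJ_0}/(24k^{3/2})$.
\end{proof}

\section{Constant weights}\label{sec:const}

In this section $M_k=B_k$, and we add to Assumption \ref{assu:main} the bound
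\begin{equation}\label{eq:smax}
s_i^k\le\smax M_k\qquad\text{for all }i\text{ and }k.
\end{equation}
Let $d$ bound the in- and out-degrees. The letters $C$ and $c$ denote positive constants that depend only on $d$, $K$, $\Delta$, $c_{\min}$, $\smin$ and $\smax$. Write $\bar Q^k=\sum_{l=k+1}^{k+K}Q^l$. By Lemma \ref{lem:ascent},
\begin{equation}\label{eq:mono}
D^l(u)\le D^{l-1}(u)-Q^l\qquad\text{whenever }\beta_l=0.
\end{equation}

\begin{lem}\label{lem:transit}
We have $\sum_{p\in\cT^k}a_p\|x_p-x_{h(p)}^k\|^2\le C\bar Q^k$. If each $f_i$ has an $H$-Lipschitz gradient, then for all $v\in\R^m$,
\begin{equation}\label{eq:upper}
D^k(v)\le C(1+H)B_k\sum_i\|x_i^k-v\|^2+C\bar Q^k .
\end{equation}
\end{lem}

\begin{proof}
The packets of $\cT^k$ with head $i$ have total mass at most $dK\smax M_k$. Each is received in a round $k_2\in(k,k+K]$, and
\[
\|x_p-x_i^k\|^2\le2\|x_p-x_i^{k_2}\|^2+2K\sum_{l=k+1}^{k+K}\|x_i^l-x_i^{l-1}\|^2 .
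\]
Multiplying by $a_p$ and summing proves the first claim. For the second, substitute into \eqref{eq:gap} the bounds $\Psi_i^k(v)\le\frac12B_k(\smax+H)\|x_i^k-v\|^2$ and $\frac12\|v-x_p\|^2\le\|v-x_{h(p)}^k\|^2+\|x_{h(p)}^k-x_p\|^2$.
\end{proof}

\subsection{Linear convergence}

Let $B_k=4^j$ for $2^j\le k\le\frac32\cdot2^j$, where $j\ge0$, and interpolate linearly between these intervals. These weights meet the conditions of Theorem \ref{thm:main}, and they also retain the linear convergence of \cite{Pang}.

\begin{prop}
Suppose Assumption \ref{assu:main} and \eqref{eq:smax} hold for these weights, and each $f_i$ has an $H$-Lipschitz gradient. Let $u$ solve \eqref{eq:pblm}. Then for $k=\frac32\cdot2^j$ with $j\ge1$,
\[
\sum_i\|x_i^k-u\|^2\le C\,\omega(k)\exp\Big(-\frac{c\lambda_2k}{1+H}\Big).
\]
\end{prop}

\begin{proof}
The point $u$ minimizes $D^l(\cdot)$. Apply \eqref{eq:upper} with $v$ the mean of the $x_i^l$, for which $\sum_i\|x_i^l-v\|^2\le\cE(\bx^l)/\lambda_2$. Lemma \ref{lem:form} and $\lambda_2\le2\Delta$ give $D^l(u)\le C(1+H)\bar Q^l/\lambda_2$. By \eqref{eq:mono}, $D^l(u)$ shrinks by a factor $1-c\lambda_2/(1+H)$ every $K$ rounds between $2^j$ and $k$. Start from the bound of Theorem \ref{thm:main} on $D^{2^j}(u)$, and finish with \eqref{eq:gap}.
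\end{proof}

\subsection{Graphs with reverse links}

If $E$ is symmetric, the weights need not grow. The reason is that the running sums carry a second Lyapunov function, even though the two directions of a link fail separately.

\begin{thm}\label{thm:bidir}
Let $B_k=M_k=1$, and suppose Assumption \ref{assu:main} and \eqref{eq:smax} hold. If $(i,j)\in E$ whenever $(j,i)\in E$, then for all $u$, all $\xi_i\in\partial g_i(u)$ and all $N\ge1$,
\[
\sum_i\|x_i^N-u\|^2\le C\,\omega(N).
\]
\end{thm}

\begin{proof}
We omit the argument $u$ from $D^k$ and $\Psi_i^k$. Let $L_0$ be the Laplacian of the underlying unweighted undirected graph, and $b=(I+NL_0)^{-1}\xi$. Since $L\preceq\Delta L_0$,
\begin{equation}\label{eq:b}
\|b\|^2+N\langle b,L_0b\rangle=\langle\xi,b\rangle\le C\omega(N).
\end{equation}
Define
\[
e_i^k=x_i^k-u,\qquad\phi_i^k=\sum_{l\le k}a_i^le_i^l,\qquad U^k=\tfrac12\big\langle\phi^k+Nb,L_0(\phi^k+Nb)\big\rangle .
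\]

\textbf{Step 1: The change in $U^k$.} Let $z_i=\xi_i-u+\bar x_i\in\partial f_i(u)$ and $z_i^k=q_i^k-s_i^kx_i^k\in\partial f_i(x_i^k)$. Put
\[
w_i^k=s_i^ke_i^k+z_i^k-z_i,\qquad P_i^k=\sum_{p\in\cT^k,\ h(p)=i}a_p(x_p-u).
\]
By the symmetry of $E$, we have $q_i^k-s_i^ku=\bar x_i-u-(L_0\phi^{k-1})_i-P_i^k$. Together with $\xi=b+NL_0b$, this says that
\[
L_0(\phi^{k-1}+Nb)=-(w^k+P^k+b).
\]
For any $y$, we have $\frac12\langle y,L_0y\rangle\le\sum_i\deg(i)\|y_i\|^2$. Also $\deg(i)a_i^k=s_i^k-r_i^k$. Dropping the superscript $k$ on the right, we obtain
\[
U^k-U^{k-1}\le-\sum_ia_i\Big[\langle e_i,w_i+P_i+b_i\rangle-(s_i-r_i)\|e_i\|^2\Big].
\]
Now $\Psi_i=\frac12s_i\|e_i\|^2+\Gamma_i$, where $\Gamma_i=f_i(u)-f_i(x_i^k)+\langle z_i^k,e_i\rangle$ lies between $0$ and $\langle z_i^k-z_i,e_i\rangle$. Hence
\begin{align*}
\langle e_i,w_i+b_i\rangle-(s_i-r_i)\|e_i\|^2&\ge r_i\|e_i\|^2+\Gamma_i+\langle e_i,b_i\rangle\\
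&\ge\frac{\smin}{\smax}\Psi_i-\frac{\|b_i\|^2}{2\smin}.
\end{align*}
Moreover $-\langle e_i,x_p-u\rangle\le\frac14\|x_p-x_i^k\|^2$. Using $a_i\le\smax$ and Lemma \ref{lem:transit},
\[
U^k-U^{k-1}\le-c\sum_ia_i^k\Psi_i^k+C\|b\|^2+C\bar Q^k .
\]
By \eqref{eq:mono}, $\sum_{l\geq2}Q^l\le D^1\le\frac12\|\xi\|^2\le CN\omega(N)$. Summing over $k$, and using $U^N\ge0$ and \eqref{eq:b}, gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^N\sum_ia_i^k\Psi_i^k\le CN\omega(N).
\end{equation}

\textbf{Step 2: The last iterate.} Let $l>2K$. Each node $i$ has $a_i^{k_i}\ge c_{\min}$ for some $k_i\in[l-K,l-1]$. By the proof of Lemma \ref{lem:ascent}, $\min\Phi_i^k$ is nondecreasing in $k$. So $\Psi_i^k$ grows by at most $\frac12a_p\|u-x_p\|^2$ for each packet $p$ that $i$ receives. Then \eqref{eq:gap} gives
\[
D^l\le\sum_i\Psi_i^{k_i}+\sum_p\tfrac{a_p}{2}\|u-x_p\|^2,
\]
where $p$ runs over the packets sent in rounds $l-2K,\dots,l-1$. Those sent by $j$ in round $k$ contribute at most $(d/\smin)a_j^k\Psi_j^k$. Therefore
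\[
D^l\le C\sum_{k=l-2K}^{l-1}\sum_ia_i^k\Psi_i^k .
\]
Sum over $2K<l\le N$. Since $D^l$ is nonincreasing, \eqref{eq:sum} yields $(N-2K)D^N\le CN\omega(N)$. So $D^N\le C\omega(N)$ if $N\ge4K$. For $N<4K$, the same bound follows from $D^N\le\frac12\|\xi\|^2$. We finish with \eqref{eq:gap}.
\end{proof}

\begin{example}
(Reverse links are needed) Take the nodes $(j,1)$ and $(j,2)$ for $j\in\mathbb Z/2N\mathbb Z$, with all four edges from position $j$ to position $j+1$. Then exchange the heads of the edges $(0,1)\to(1,1)$ and $(N,1)\to(N+1,1)$. All in- and out-degrees equal $2$. Let $f_i=0$, and let $\bar x_i$ be $1$ at position $1$, $-1$ at position $N+1$, and $0$ elsewhere. The solution is $u=0$.

Run the algorithm of \cite{Pang} synchronously with reliable links, so that $s_i^k=1$ and $a_i^k=c_i=1/3$. The nodes with data $1$ are joined to those with data $-1$ by two undirected paths of length $2$, through $(0,1)$ and $(N,1)$. Hence $\omega(k)\le12/k$.

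For $k\le N$, the iterates at positions $1,\dots,k$ are the probabilities of a binomial law with parameters $k-1$ and $2/3$. By Chebyshev's inequality, at most $3\sqrt k$ of these add up to at least $3/4$. So $\sum_i|x_i^k|^2\ge3/(16\sqrt k)$, which is not $O(\omega(k))$.
\end{example}

\subsection{Least squares with independent noise}

The function $\omega(t)$ never decays faster than $1/t$ unless $\xi=0$. For quadratic functions and noise that is independent of the schedule, constant weights are not subject to this limit, on any directed graph.

Write $\operatorname{sv}_r(Y)$ for the $r$th largest singular value of a square matrix $Y$. Horn's inequality states that $\prod_{r\le q}\operatorname{sv}_r(YZ)\le\prod_{r\le q}\operatorname{sv}_r(Y)\operatorname{sv}_r(Z)$ for all $q$. By induction and majorization \cite{Horn,Bha}, it implies the Frobenius norm bound
\begin{equation}\label{eq:horn}
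\|Y_h\cdots Y_1\|_F^2\le\sum_r\prod_{l=1}^h\operatorname{sv}_r(Y_l)^2 .
\end{equation}

\begin{thm}
Let $B_k=M_k=1$, and suppose Assumption \ref{assu:main} and \eqref{eq:smax} hold. Let the $f_i$ be quadratic with Hessians $0\preceq H_i\preceq HI$. Suppose that $u$, the $H_i$, the amounts $a_i^k$ and the delivery times are fixed, and that $\xi=(\nabla g_i(u))_i$ is random with $\mathbb E\,\xi\xi^T\preceq\nu^2I$. Then
\[
\frac1n\sum_i\mathbb E\|x_i^k-u\|^2\le\frac{C\nu^2m}{n}\sum_{j=1}^n\exp\Big(-\frac{c\lambda_jk}{1+H}\Big).
\]
If $L$ has spectral dimension at least $\delta$, for any $\delta>0$, this is $O(1/n+k^{-\delta/2})$ uniformly in $n$.
\end{thm}

\begin{proof}
The errors $e_i^k=x_i^k-u$ are linear in $\xi$, and $\Psi_i^k(u)=\frac12\langle e_i^k,(s_i^kI+H_i)e_i^k\rangle$. By \eqref{eq:gap}, we can write $2D^k(u)=\|Z_k\xi\|^2$ with $Z_k$ an $nm\times nm$ matrix. We have $\|Z_1\|\le1$. By \eqref{eq:mono}, $Z_{k+K}=Y_kZ_k$ for a contraction $Y_k$, which we take to vanish on the orthogonal complement of the range of $Z_k$.

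Fix $j\ge2$. Consider those $\xi$ for which each coordinate of $\be^k$ is orthogonal to the first $j-1$ eigenvectors of $L$. They form a subspace of codimension at most $(j-1)m$, on which $\|\be^k\|^2\le\cE(\be^k)/\lambda_j$. There \eqref{eq:upper}, Lemma \ref{lem:form} and \eqref{eq:mono} give
\[
D^{k+K}(u)\le\Big(1-\frac{c\lambda_j}{1+H}\Big)D^k(u).
\]
We decrease $c$ if necessary so that this factor is at least $1/2$. By the min-max principle, $\operatorname{sv}_r(Y_k)^2\le1-c\lambda_j/(1+H)$ for all $r>(j-1)m$. Now \eqref{eq:horn} yields
\[
2\,\mathbb ED^{1+hK}(u)\le\nu^2\|Z_{1+hK}\|_F^2\le\nu^2m\sum_{j=1}^n\Big(1-\frac{c\lambda_j}{1+H}\Big)^h .
\]
The theorem follows from \eqref{eq:mono} and \eqref{eq:gap}.
\end{proof}

We do not know whether constant weights give any size-independent rate for nonquadratic functions on general directed graphs.

\end{document}
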